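\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\EX}{\mathit{EX}}
\newcommand{\MRS}{\mathit{MRS}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\R}{\mathbb{R}}

\title{Myopic Minting and Distributive Justice\\ in Networks of Many Currencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under joint egalitarian minting, every agent of a currency network mints one coin per step in one of its communities. Shahaf, Shapiro and Talmon proved that two communities of myopic agents reach 1:1 exchange rates and asymptotic distributive justice, provided that the marginal rate of substitution between their currencies converges and that the communities overlap enough. We strengthen this theorem in two ways, both for any number of communities.
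First, assuming only that the rates of substitution stay bounded and that agents act on information that is $o(t)$ steps old, we show that exchange rates tend to 1:1 if and only if a Hall-type condition holds, up to an $o(t)$ error, on all time windows. The condition implies justice, and is equivalent to it when the rates of substitution converge.
Second, if coins change hands only in competitive currency markets, held $o(t)$ steps apart, and preferences are Cobb--Douglas, then neither convergence nor a large overlap has to be assumed: every connected network reaches 1:1 rates, justice and equal wealth. With bounded gaps between markets, the exchange rates converge at the tight rate $O(1/t)$. Connectivity also suffices in such markets for all homothetic preferences with interior demand, if the rates of substitution have positive finite limits.
\end{abstract}

\section{Introduction}

Whoever issues a currency collects the value of the new coins. A single community can share this value equally by letting each member mint one coin per time step. With several overlapping communities this is no longer enough, since equal numbers of coins need not have equal worth.

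Shahaf, Shapiro and Talmon~\cite{sst} studied this problem in their model of \emph{currency networks}. Each agent mints one coin per step, in a community of its choice among those it belongs to, and a \emph{myopic} agent chooses the most valuable coin. Their main theorem concerns two communities $V^1,V^2$ of myopic agents with fixed preferences, whose trade reaches equilibrium infinitely often. It states that if the marginal rate of substitution between the two currencies has a limit, and
\begin{equation}\label{eq:sst}
\frac{|V^1\setminus V^2|}{|V^2|}\ \le\ \lim_t \MRS_{12}(t)\ \le\ \frac{|V^1|}{|V^2\setminus V^1|}\ ,
\end{equation}
then the coins approach a 1:1 exchange rate and each agent's share of the created value tends to $1/|V^1\cup V^2|$. (We read the limit as positive and finite, as the proof in~\cite{sst} requires.) Larger networks and the speed of convergence are left open there.

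The hypothesis raises a further question. Rates of substitution are produced by the market, and minting changes the market. It is therefore not clear that the limit in~\eqref{eq:sst} exists, or that it lies in the required interval, which is narrow when the intersection is small. Our results address these questions as follows.

\begin{itemize}
\item \textbf{Any number of communities, and an exact condition.}
Suppose that the rates of substitution have positive finite limits and that myopic agents use information that is $o(t)$ steps old. Then justice and 1:1 rates each hold if and only if, for every set of currencies, its limiting share of the total value is at most the fraction of agents who can mint in it. For two communities this is~\eqref{eq:sst}.

\item \textbf{No convergence assumption.}
Let the rates of substitution be bounded but otherwise arbitrary. We define the \emph{overload} $D_t$, the largest amount by which the demand for new coins in a set of currencies has exceeded its minting capacity over a time window. Every joint egalitarian minting rule leaves an imbalance of at least $D_t/2$ coins, and myopic minting with delay $L_t$ leaves $O(D_t+L_t+1)$. So, when $L_t=o(t)$, rates tend to 1:1 exactly when $D_t=o(t)$, and justice then follows. This and the previous item form Theorem~\ref{thm:main}, which contains the theorem of~\cite{sst}.

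\item \textbf{No condition on the size of intersections.}
Suppose that coins change hands only in competitive currency markets, held $o(t)$ steps apart, and that myopic agents know the outcome of the latest market. If each agent has Cobb--Douglas preferences over its own currencies, with arbitrary positive weights, then \emph{every connected network} reaches 1:1 rates, justice, and equal wealth. Convergence of the rates of substitution is now a conclusion. For general homothetic preferences with interior demand we assume this convergence, as in~\cite{sst}, and prove that the overlap condition then holds automatically. This is Theorem~\ref{thm:closed}. Under its assumptions, one common member is enough to join two communities of any sizes.
\end{itemize}

\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:myopic} treats the values of the currencies as given and proves Theorem~\ref{thm:main}. Section~\ref{sec:closed} lets the market determine these values and proves Theorem~\ref{thm:closed}. Both sections end with examples that show the role of the assumptions.

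\subsection{Related Work}

The model and the notion of justice are those of~\cite{sst}; we know of no later strengthening of its main theorem. Single currencies that are issued as a basic income are studied, for example, by Ford~\cite{ford}.

When the values of the currencies are constant, myopic minting is the Frank--Wolfe method for a quadratic function on a polymatroid base polytope. Its limit is Fujishige's lexicographically optimal base~\cite{fujishige}; see Harb, Quanrud and Chekuri~\cite{hqc} for such greedy processes, and Gao, Kroer and Peysakhovich~\cite{pace} for related dynamics in Fisher markets. Harks~\cite{harks} bounds the scaled error of Frank--Wolfe iterates for affine strongly monotone problems on polytopes, allowing oracle errors. We therefore claim no novelty for the constant-value case as an optimization result, and Proposition~\ref{prop:limit} is a routine adaptation that we include because we need it. In Theorem~\ref{thm:main}, by contrast, the weights that define the greedy choice may move forever, and in Theorem~\ref{thm:closed} they respond to the agents' choices.

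Conditions in the style of Hall's theorem govern the stability of many greedy rules. A recent instance is the work of Sentenac, Yang and Yu~\cite{syy} on token systems with stationary random requests. Closest to our overload are the cut conditions of adversarial load balancing, due to Muthukrishnan and Rajaraman~\cite{mr} and Anshelevich, Kempe and Kleinberg~\cite{akk}. From the latter we borrow the idea of maintaining an upper bound on every subset at once; a related hierarchy of potentials is used for carpooling in~\cite{bpss}. Our agents compare ratios, not differences, so our bounds have to move with the currency volumes.

The potential in the proof of Theorem~\ref{thm:closed}(a) measures waste in the spirit of Debreu~\cite{debreu}. Using the utility gains from voluntary trade to prove convergence goes back to work on barter processes, such as Uzawa's~\cite{uzawa}.

\section{Currency Networks}\label{sec:model}

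Here we recall the model of~\cite{sst}, in notation suited to many currencies.

\subsection{A Network History}

There is a finite set $V$ of $n$ agents, covered by $k\ge2$ nonempty communities $V^1,\dots,V^k$. Each community has its own currency, which only its members may mint or hold. In~\cite{sst} communities may grow, but since $V$ is finite they are eventually constant. We start the clock once membership is final and exchange rates are defined; in particular, every currency has at least one coin. For $v\in V$ and $S\subseteq[k]$ put
\[
A_v=\{i: v\in V^i\},\qquad V^S=\bigcup_{i\in S}V^i,\qquad N(S)=|V^S|\ .
\]
For a vector $y\in\R^k$ we write $y_S=\sum_{i\in S}y_i$. Let $c_i(t)$ be the number of coins of currency $i$ at time $t$, and let $b^i_t(v)$ be the number held by $v$.

\begin{definition}[Joint Egalitarian Minting]
A history employs \emph{joint egalitarian minting} if, between times $t$ and $t+1$, each agent $v$ mints exactly one coin, of a currency in $A_v$, and no other coins are created or destroyed.
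\end{definition}

All histories in this paper are of this kind. The total number of coins is thus $M_t=M_0+nt$, and we let $x_i(t)=c_i(t)/M_t$. Constants in asymptotic notation may depend on the network, the preferences and the history, but not on time.

\subsection{Values and Exchange Rates}

The marginal rates of substitution compare whole currencies. They are positive and satisfy $\MRS_{ij}\MRS_{jl}=\MRS_{il}$, so $\MRS_{ij}(t)=p_i(t)/p_j(t)$ for a unique positive probability vector $p(t)$. We call $p_i(t)$ the \emph{value} of currency $i$. In~\cite{sst}, $p(t)$ is the price vector of the latest market equilibrium. Until Section~\ref{sec:closed} its origin is irrelevant.

\begin{definition}[Exchange Rates and Parity]
The \emph{coin value} of currency $i$ is $q_i(t)=p_i(t)/x_i(t)$, and the \emph{exchange rates} are
\[
\EX_{ij}(t)=\MRS_{ij}(t)\cdot\frac{c_j(t)}{c_i(t)}=\frac{q_i(t)}{q_j(t)}\ .
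\]
A history \emph{reaches parity} if $\EX_{ij}(t)\to1$ for all $i,j$.
\end{definition}

Since $\sum_i x_iq_i=1$, we have $\min_iq_i\le1\le\max_iq_i$. Hence $|q_i-1|\le\max_{j,l}|\EX_{jl}-1|$, and parity means that $q_i(t)\to1$ for all $i$. It is convenient to count the distance from parity in coins.

\begin{definition}[Shortage and Imbalance]
The \emph{shortage} of currency $i$ is $d_i(t)=M_tp_i(t)-c_i(t)=c_i(t)(q_i(t)-1)$. The \emph{imbalance} up to time $t$ is
\[
\Delta_t=\max_{s\le t}\ \max_{S\subseteq[k]}\ d_S(s)\ .
\]
\end{definition}

Shortages sum to zero, so $|d_S(s)|\le\Delta_t$ for all $S$ and $s\le t$.

\subsection{Justice in a Network}

Let $g^i_t(v)$ be the balance of $v$ in currency $i$, less its accumulated net receipts from trade. This counts the coins that $v$ was originally endowed with or has minted. Thus $g^i_t(v)$ is nonnegative, vanishes for $v\notin V^i$, and sums over $v$ to $c_i(t)$.

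\begin{definition}[Asymptotic Justice]
The \emph{share of created value} and the \emph{equity} of agent $v$ are
\[
J_t(v)=\sum_i p_i(t)\frac{g^i_t(v)}{c_i(t)}\ ,\qquad \Eq_t(v)=\sum_i p_i(t)\frac{b^i_t(v)}{c_i(t)}\ .
\]
A history is \emph{asymptotically just} if $J_t(v)\to1/n$ for every $v\in V$.
\end{definition}

These are the definitions of~\cite{sst}, with the formula for $\EX_{ij}$ substituted. Both $J_t$ and $\Eq_t$ sum to $1$ over the agents.

\begin{observation}\label{ob:basic}
The following hold in every history.
\begin{enumerate}[label=(\roman*)]
\item $|J_t(v)-1/n|\le(\Delta_t+M_0)/M_t$ and $|1/q_i(t)-1|\le\Delta_t/(p_i(t)M_t)$.
\item Parity implies $\Delta_t=o(t)$, which implies asymptotic justice.
\item If every community has a member that belongs to no other community, then asymptotic justice implies parity.
\item Asymptotic justice implies $\limsup_t p_S(t)\le N(S)/n$ for every $S$.
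\end{enumerate}
\end{observation}

\begin{proof}
(i) We have $M_tJ_t(v)=\sum_ig^i_t(v)+\sum_i d_i(t)g^i_t(v)/c_i(t)$. The first sum and $M_t/n$ both lie in $[t,t+M_0]$. The second has absolute value at most $\Delta_t$, because $g^i_t(v)/c_i(t)\in[0,1]$. Also, $1-1/q_i=d_i/(p_iM_t)$.

(ii) Parity gives $d_i(t)=o(t)$, hence $\Delta_t=o(t)$. Now apply (i).

(iii) If $A_v=\{i\}$, then $J_t(v)=q_i(t)(t+O(1))/M_t$.

(iv) We have $\sum_{v\in V^S}J_t(v)\ge p_S(t)$.
\end{proof}

\section{Justice via Myopic Minting}\label{sec:myopic}

In this section the sequence $p(t)$ is arbitrary. It may depend on the minting choices, on payments for goods, or on changing preferences.

\subsection{Myopic Agents with Delays}

We allow agents to act on outdated rates, and different agents to see different rates.

\begin{definition}[Myopic Agents]
Let $L_0\le L_1\le\cdots$ be nonnegative integers. The agents are \emph{myopic with delay $L_t$} if the coin that $v$ mints between $t$ and $t+1$ maximizes $q_i(s)$ over $i\in A_v$, for some time $s$ with $\max(0,t-L_t)\le s\le t$. We say that $v$ \emph{consults} time $s$. The choice of $s$ and the breaking of ties are arbitrary.
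\end{definition}

The myopic agents of~\cite{sst} have $L_t=0$.

\subsection{What Can Minting Achieve?}

Exact parity at time $t$ requires $M_tp_S(t)$ coins in the currencies of $S$, while at most $N(S)$ such coins can be minted per step.

\begin{definition}[Overload]
The \emph{overload} up to time $t$ is
\[
D_t=\max_{S\subseteq[k]}\ \max_{0\le s\le s'\le t}\ \Big(M_{s'}p_S(s')-M_sp_S(s)-(s'-s)N(S)\Big)\ \ge0\ .
\]
\end{definition}

The overload is determined by the communities, $M_0$ and the sequence of values. It limits every minting rule, even that of a planner who knows this sequence in advance.

\begin{observation}\label{ob:lower}
In every history, $\Delta_t\ge D_t/2$.
\end{observation}

\begin{proof}
As $c_S(s')-c_S(s)\le(s'-s)N(S)$, each term in the definition of $D_t$ is at most $d_S(s')-d_S(s)\le2\Delta_t$.
\end{proof}

\subsection{Necessary and Sufficient Conditions}

Our first theorem says that overload is the only obstacle for myopic agents. Its assumption $p_i(t)\ge\theta>0$ just says that the rates of substitution are bounded.

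\begin{theorem}\label{thm:main}
Consider a history with any number of communities that employs joint egalitarian minting. Assume:
\begin{itemize}
\item $p_i(t)\ge\theta>0$ for all $i$ and $t$.
\item The agents are myopic with delay $L_t$.
\end{itemize}
Then the following hold.
\begin{enumerate}[label=(\alph*)]
\item For every $t$,
\[
\frac{D_t}{2}\ \le\ \Delta_t\ \le\ \frac{258}{\theta^2}\Big(M_0+D_t+n(L_t+1)\Big)\ .
\]
\item Let $L_t=o(t)$. The history reaches parity if and only if $D_t=o(t)$. In that case it is asymptotically just, and both $|\EX_{ij}(t)-1|$ and $|J_t(v)-1/n|$ are $O\big((D_t+L_t+1)/t\big)$.
\item Let $L_t=o(t)$ and $p(t)\to p$. Then parity and asymptotic justice are each equivalent to
\begin{equation}\label{eq:hall}
p_S\le\frac{N(S)}{n}\qquad\text{for all }S\subseteq[k]\ .
\end{equation}
\end{enumerate}
\end{theorem}

For $k=2$, condition~\eqref{eq:hall} reads $p_1\le|V^1|/n$ and $p_2\le|V^2|/n$, which is~\eqref{eq:sst}.

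The idea of the proof is to put a ceiling on the shortage of each set $S$, given by an increasing, strictly concave function of $x_S$. By concavity, if $S$ is close to its ceiling and no set is above its own, then every coin in $S$ is worth more than every coin outside $S$. All agents of $V^S$ then mint in $S$. While they do so, the shortage of $S$ grows by at most the overload, and its ceiling can hardly fall.

\begin{proof}
(a) The lower bound is Observation~\ref{ob:lower}. For the upper bound, fix a horizon $T$; all times below are at most $T$. Put
\[
L=L_T,\qquad R=M_0+D_T+n(L+1),\qquad \gamma=128R/\theta^2,\qquad f(y)=2y-y^2\ .
\]
The function $f$ maps $[0,1]$ to itself, and is increasing and $2$-Lipschitz there. Define the \emph{slack} of $S\subseteq[k]$ by
\[
\sigma_S(t)=\gamma+8R+\gamma f(x_S(t))-d_S(t)\ .
\]
It suffices to show that no slack is ever negative, since then $\Delta_T\le2\gamma+8R\le258R/\theta^2$, using $\theta\le1/2$. Call $S$ \emph{critical} at time $t$ if $\sigma_S(t)<8R$. Note that
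\begin{equation}\label{eq:large}
\text{if $S$ is critical at time $t$, then }\ M_t\ge d_S(t)>\gamma\ .
\end{equation}

\medskip\noindent\emph{Step 1. If $S$ is critical at time $t$ and all slacks at time $t$ are nonnegative, then $q_i(t)>q_j(t)$ for all $i\in S$ and $j\notin S$.}

We omit $t$ from the notation. From $\sigma_S-\sigma_{S\setminus\{i\}}<8R$ and $\sigma_S-\sigma_{S\cup\{j\}}<8R$ we get
\begin{equation}\label{eq:marginals}
d_i>\gamma x_i(2-2x_S+x_i)-8R,\qquad d_j<\gamma x_j(2-2x_S-x_j)+8R\ .
\end{equation}
Since $8R=\gamma\theta^2/16$ and $M>\gamma$, the second inequality gives
\[
\theta\le p_j=x_j+d_j/M<3x_j+\theta^2/16\ .
\]
Hence $x_j>\theta/4$ and $q_j=p_j/x_j<3+\theta/4<4$. If $x_i\le\theta/4$, then $q_i\ge4>q_j$. Otherwise $x_ix_j>\theta^2/16$, and~\eqref{eq:marginals} gives
\[
M(q_i-q_j)=\frac{d_i}{x_i}-\frac{d_j}{x_j}>(x_i+x_j)\Big(\gamma-\frac{8R}{x_ix_j}\Big)>0\ .
\]

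\medskip\noindent\emph{Step 2. If $S$ is critical at time $t$ and $0\le t-s\le L+1$, then $\sigma_S(s)\le\sigma_S(t)+3R$.}

As $c_S$ is nondecreasing, we have $d_S(t)-d_S(s)\le D_T+n(L+1)$, and also
\[
x_S(t)\ge x_S(s)M_s/M_t\ge x_S(s)-n(L+1)/M_t\ .
\]
By~\eqref{eq:large}, $\gamma f(x_S(s))-\gamma f(x_S(t))\le2n(L+1)$. The two bounds add up to at most $3R$.

\medskip\noindent\emph{Step 3. If $S$ is critical at time $s$, and all agents of $V^S$ mint in $S$ at every step from time $s$ to time $t$, then $\sigma_S(t)\ge\sigma_S(s)-2R$.}

Here $c_S(t)=c_S(s)+(t-s)N(S)$, so $d_S(t)-d_S(s)\le D_T$. Moreover, $c_S(s)\le M_0+sN(S)$ implies $x_S(s)\le M_0/M_s+N(S)/n$. Therefore
\[
x_S(s)-x_S(t)=\frac{n(t-s)}{M_t}\Big(x_S(s)-\frac{N(S)}{n}\Big)\le\frac{M_0}{M_s}\ .
\]
By~\eqref{eq:large}, $\gamma f(x_S(s))-\gamma f(x_S(t))\le2M_0$. Finally, $D_T+2M_0\le2R$.

\medskip\noindent\emph{Step 4. No slack is negative.}

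Otherwise, let $t$ be the first time at which $\sigma_S(t)<0$ for some $S$. Let $s$ be the least time such that $\sigma_S<5R$ throughout $[s,t]$. Since $M_0\le\gamma$, no set is critical at time $0$, so $s\ge1$. Thus $\sigma_S(s-1)\ge5R$, and Step~2 gives $\sigma_S(s)\ge2R$.

Let $s\le\tau<t$. An agent minting between $\tau$ and $\tau+1$ consults a time $\tau'\in[\tau-L,\tau]$. By Step~2, $\sigma_S(\tau')<8R$. All slacks at time $\tau'<t$ are nonnegative, so by Step~1 the agent mints in $S$ if it belongs to $V^S$. Step~3 now gives $\sigma_S(t)\ge\sigma_S(s)-2R\ge0$, a contradiction. This proves (a).

\medskip
(b) Parity implies $D_t\le2\Delta_t=o(t)$, by Observation~\ref{ob:basic}(ii). Conversely, if $D_t=o(t)$, then (a) and Observation~\ref{ob:basic}(i) give parity, justice and the stated bounds.

\medskip
(c) If~\eqref{eq:hall} holds, then $(M_{s'}-M_s)p_S\le(s'-s)N(S)$ for $s\le s'$, and so
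\[
D_t\le2\max_{s\le t}\max_S M_s|p_S(s)-p_S|=o(t)\ .
\]
Parity follows from (b). By Observation~\ref{ob:basic}(ii) and (iv), parity implies justice and justice implies~\eqref{eq:hall}.
\end{proof}

\begin{remark}
If $p(t)=p+O(1/t)$, condition~\eqref{eq:hall} holds, and delays are bounded, then the errors in (b) are $O(1/t)$. The inequalities in~\eqref{eq:hall} need not be strict for this. No minting rule improves this order for the exchange rates when $p(t)=p$ and $np\notin\mathbb Z^k$, since $d(t+1)-d(t)\in np+\mathbb Z^k$ then stays away from zero.
\end{remark}

We will also need to know what happens when the values converge but~\eqref{eq:hall} may fail. The proof is the usual quadratic argument for Frank--Wolfe and for Blackwell approachability~\cite{blackwell}.

\begin{proposition}\label{prop:limit}
Suppose that $p(t)\to p$ with all $p_i>0$, and that the agents are myopic with delay $o(t)$. Then $c(t)/t$ converges to a positive vector $r$. Put $\lambda_i=p_i/r_i$ and $\omega_v=\max_{i\in A_v}\lambda_i$. Then:
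\begin{enumerate}[label=(\roman*)]
\item From some time on, $v$ mints only currencies $i$ with $\lambda_i=\omega_v$. Moreover, $J_t(v)\to\omega_v$, and so $\sum_v\omega_v=1$.
\item The set $S$ of all maximizers of $\lambda_i$ satisfies $\sum_{v\in V^S}\omega_v=p_S$.
\end{enumerate}
\end{proposition}

\begin{proof}
Use the inner product $\langle y,y'\rangle=\sum_iy_iy'_i/p_i$ and its norm. Let $\mathcal P$ be the polytope of all sums $\sum_vr^v$, where $r^v$ is a probability vector supported on $A_v$. Let $r=\sum_vr^v$ be its point of least norm. Each $r^v$ is supported on the minimizers of $r_i/p_i$ in $A_v$, as otherwise shifting some mass would lower the norm. In particular $r$ is positive: if $r_i=0$ and $v\in V^i$, then $r^v$ would be supported on coordinates where $r$ vanishes.

Let $m(t)=c(t+1)-c(t)\in\mathcal P$. An agent consulting time $s$ minimizes $c_i(s)/p_i(s)$, which is $c_i(t)/p_i+o(t)$ uniformly for $s\in[t-L_t,t]$. Summing over the agents gives $\langle c(t),m(t)-r\rangle\le o(t)$. Minimality of $r$ gives $\langle r,m(t)-r\rangle\ge0$. Hence
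\[
\|c(t+1)-(t+1)r\|^2\le\|c(t)-tr\|^2+o(t)\ ,
\]
and $c(t)/t\to r$. Thus $q_i(t)\to n\lambda_i$, and (i) follows. For (ii), each $v\in V^S$ has $\omega_v=\max_i\lambda_i$ and has $r^v$ supported on $S$. So $r_S=N(S)$, and $\sum_{v\in V^S}\omega_v=r_S\max_i\lambda_i=p_S$.
\end{proof}

\subsection{Examples}

Any sequence of values can arise in equilibrium: if at time $t$ all agents have linear preferences with coefficients $p(t)$, then every allocation is an equilibrium at these prices. In the following examples $V^i=\{v_0,v_i\}$ for each $i$, so justice and parity are equivalent, by Observation~\ref{ob:basic}.

\begin{example}[Checking pairs is not enough]
Let $k=3$ and $p(t)=(\frac25,\frac25,\frac15)$. Each pair of communities satisfies~\eqref{eq:sst}, whose interval is $[\frac12,2]$. However, $p_1+p_2=\frac45>\frac34$, so no minting rule is asymptotically just. Under myopic minting $r=(\frac32,\frac32,1)$. The share of $v_3$ tends to $\frac15$, and each of the others tends to $\frac4{15}$.
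\end{example}

\begin{example}[Values that never settle]
Let $k=2$, $\nu>0$, and $p_1(t)=\frac12+\frac1{12}\sin(\nu\log M_t)$. Then $\MRS_{12}$ has no limit, but it always lies strictly inside the interval of~\eqref{eq:sst}. The derivative of $Mp_1$ with respect to $M$ oscillates between $\frac12\pm\frac1{12}\sqrt{1+\nu^2}$. If $\nu\le\sqrt3$, it stays in $[\frac13,\frac23]$. Then $D_t=0$, and myopic minting with bounded delay achieves justice with error $O(1/t)$. If $\nu>\sqrt3$, then for some $\varepsilon>0$ the derivative exceeds $\frac23+\varepsilon$ on intervals $[M,(1+\varepsilon)M]$ with $M$ arbitrarily large. Then $D_t\ne o(t)$, and no minting rule is asymptotically just.
\end{example}

\begin{example}[Long delays]
Let $k=2$ and $p(t)=(\frac12,\frac12)$. Suppose that $v_0$ consults the rates only at times $t_0<t_1<\cdots$, and keeps its choice in between. Then $c_1-c_2$ changes by $\pm(t_{j+1}-t_j)$ from $t_j$ to $t_{j+1}$, so parity forces $t_{j+1}/t_j\to1$. Hence the assumption $L_t=o(t)$ cannot be relaxed to $L_t\le\varepsilon t$, for any $\varepsilon>0$.
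\end{example}

\section{Justice in Closed Networks}\label{sec:closed}

Condition~\eqref{eq:hall} is demanding when intersections are small. We now show that, when agents only exchange currencies and want some of each currency they can hold, the market itself can enforce it.

\subsection{Where Do the Values Come From?}

As in~\cite{sst}, agent $v$ has preferences over its \emph{diluted portfolio} $(b^i(v)/c_i)_{i\in A_v}$, and a currency market is a pure exchange economy in which balances are divisible. The preferences are fixed, and are given by a utility function $U_v:\R_{\ge0}^{A_v}\to\R_{\ge0}$.

\begin{definition}[Homothetic Preferences with Interior Demand]
A utility $U_v$ is \emph{homothetic with interior demand} if it is continuous, nondecreasing and homogeneous of degree one, and if at every positive price vector $p$ there is a unique cheapest portfolio $z_v(p)$ of utility $1$, which is continuous in $p$ and positive in every coordinate of $A_v$. We denote its cost by $E_v(p)$.
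\end{definition}

With wealth $w$, such an agent buys $wz_v(p)/E_v(p)$ and gets utility $w/E_v(p)$. Every portfolio $z$ satisfies $p\cdot z\ge E_v(p)U_v(z)$. The class contains all CES utilities with positive weights and finite elasticity of substitution. In particular, it contains the \emph{Cobb--Douglas} utilities
\[
U_v(z)=\prod_{i\in A_v}\Big(\frac{z_i}{\alpha_{vi}}\Big)^{\alpha_{vi}},\qquad E_v(p)=\prod_{i\in A_v}p_i^{\alpha_{vi}}\ ,
\]
where the weights $\alpha_{vi}$, $i\in A_v$, are positive and sum to $1$. Different agents may have different utilities.

\begin{definition}[Closed History]
A history is \emph{closed}, with \emph{market times} $0=t_0<t_1<\cdots$, if the following hold.
\begin{itemize}
\item Coins change hands only at market times.
\item At time $t_j$, after minting, the agents trade to a competitive equilibrium with positive prices $p(t_j)$. That is, the market clears, and each agent receives a best diluted portfolio among those that cost no more than the one it brought.
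\item $p(t)=p(t_j)$ for $t_j\le t<t_{j+1}$.
\end{itemize}
Balances at time $t_j$ are taken after trade, and we write $h_j=t_{j+1}-t_j$. We assume that every agent has positive wealth at time $0$, as it does once it has minted a coin.
\end{definition}

Closedness excludes net payments for goods, and is not assumed in~\cite{sst}. A network is \emph{connected} if the graph on $[k]$ that joins communities with a common member is connected.

\subsection{Connectivity Suffices}

\begin{theorem}\label{thm:closed}
Consider a closed history with any number of communities that employs joint egalitarian minting. Assume:
\begin{itemize}
\item The network is connected.
\item $h_j=o(t_j)$.
\item The agents are myopic, and never consult a time before the latest market.
\end{itemize}
Suppose also that one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item All utilities are Cobb--Douglas.
\item All utilities are homothetic with interior demand, and $p(t)$ converges to a positive vector.
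\end{enumerate}
Then the history reaches parity, it is asymptotically just, and $\Eq_t(v)\to1/n$ for every $v$.

In case (a), moreover, $p_i(t)\to\frac1n\sum_{v\in V^i}\alpha_{vi}$, and if the gaps $h_j$ are bounded then
\[
\EX_{il}(t)=1+O\Big(\frac1t\Big),\quad J_t(v)=\frac1n+O\Big(\frac1t\Big),\quad \Eq_t(v)=\frac1n+O\Big(\frac{\log t}t\Big)\ .
\]
\end{theorem}

For (a), we measure utility in coins. An agent's utility is at most the number of coins it holds, with equality only if its currencies trade at par. On the other hand, minting the most valuable coin raises its utility by at least $1-o(1)$ per step, and trade never lowers it. As only $n$ coins are created per step, the first inequality must become almost tight.

\begin{proof}[Proof of case (a)]
Let $a=\min_{v,\,i\in A_v}\alpha_{vi}$ and $B=(n+1)/a$. Let $u_{v,j}=U_v(b_{t_j}(v))>0$ be the utility of the \emph{undiluted} balances of $v$ after market $j$. Dilution divides $U_v$ by $\prod_ic_i^{\alpha_{vi}}$, which trade does not change. So a market never lowers the utility of an agent's undiluted balances.

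Write $q=q(t_j)$. A Cobb--Douglas agent spends the fraction $\alpha_{vi}$ of its wealth on currency $i$, which gives
\begin{equation}\label{eq:demand}
b^i_{t_j}(v)=\alpha_{vi}\,u_{v,j}\,\frac{E_v(q)}{q_i}\qquad(i\in A_v)\ .
\end{equation}
Put $\rho_{v,j}=\max_{i\in A_v}q_i/E_v(q)$. Since $E_v(q)$ is a geometric mean, $\rho_{v,j}\ge1$.

\medskip\noindent\emph{Step 1. The gain between two markets.} We claim that
\begin{equation}\label{eq:gain}
u_{v,j+1}-u_{v,j}\ \ge\ h_j\Big(\frac1{\rho_{v,j}}+\frac{Bh_j}{u_{v,j}}\Big)^{-1}\ .
\end{equation}
Abbreviate $u=u_{v,j}$, $\rho=\rho_{v,j}$, $h=h_j$, $b^i=b^i_{t_j}(v)$ and $p=p(t_j)$. Let $l$ maximize $q_l$ over $A_v$. By~\eqref{eq:demand}, $c_l(t_j)\ge b^l\ge au/\rho$. If $v$ mints currency $i$ after consulting a time $s\in[t_j,t_{j+1})$, then
\[
\frac{p_i}{c_i(t_j)}\ge\frac{p_i}{c_i(s)}\ge\frac{p_l}{c_l(s)}\ge\frac{p_l}{c_l(t_j)+nh}\ .
\]
Hence $q_l/q_i\le1+nh\rho/(au)$, that is, $E_v(q)/q_i\le1/\rho+nh/(au)$.

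Let $m_i$ be the number of coins of currency $i$ that $v$ mints between the two markets, so $\sum_im_i=h$. Using $\exp(y)\ge1+y$ and $\log(1+y)\ge y/(1+y)$, and then~\eqref{eq:demand}, we get
\begin{align*}
u_{v,j+1}\ \ge\ u\prod_{i\in A_v}\Big(1+\frac{m_i}{b^i}\Big)^{\alpha_{vi}}
&\ge\ u+\sum_{i\in A_v}\frac{\alpha_{vi}u\,m_i}{b^i+m_i}\\
&=\ u+\sum_{i\in A_v}m_i\Big(\frac{E_v(q)}{q_i}+\frac{m_i}{\alpha_{vi}u}\Big)^{-1}\ .
\end{align*}
Whenever $m_i>0$, the last bracket is at most $1/\rho+Bh/u$. This proves~\eqref{eq:gain}.

\medskip\noindent\emph{Step 2. Growth of utility.} Choose $j_0\ge1$ such that $2Bh_j\le t_j$ for $j\ge j_0$. Choose $\eta\in(0,\frac12]$ such that $u_{v,j_0}\ge\eta t_{j_0}$ for all $v$. If $j\ge j_0$ and $u_{v,j}\ge\eta t_j$, then~\eqref{eq:gain} gives a gain of at least $h_j/(1+\frac1{2\eta})\ge\eta h_j$. By induction, $u_{v,j}\ge\eta t_j$ for all $j\ge j_0$. Replacing $\rho_{v,j}$ by $\min(\rho_{v,j},2)$ in~\eqref{eq:gain} and using $1/(1+y)\ge1-y$, we obtain
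\begin{equation}\label{eq:gain2}
u_{v,j+1}-u_{v,j}\ \ge\ h_j\min(\rho_{v,j},2)-\frac{4Bh_j^2}{\eta t_j}\qquad(j\ge j_0)\ .
\end{equation}
Summing, $u_{v,j}\ge t_j-o(t_j)$.

\medskip\noindent\emph{Step 3. Convergence.} For $i\in A_v$ put $\xi_{vi}=\log(E_v(q)/q_i)$, evaluated at time $t_j$, and let $\delta_j=\max_{v,i}|\xi_{vi}|$. We have $\sum_i\alpha_{vi}\xi_{vi}=0$. Summing~\eqref{eq:demand} over $v$ and $i$ therefore yields
\begin{equation}\label{eq:waste}
G_j:=M_{t_j}-\sum_vu_{v,j}=\sum_vu_{v,j}\sum_{i\in A_v}\alpha_{vi}\big(\exp(\xi_{vi})-1-\xi_{vi}\big)\ .
\end{equation}
All terms on the right are nonnegative, while Step~2 gives $G_j\le o(t_j)$. It follows that $u_{v,j}=t_j+o(t_j)$ and that $\delta_j\to0$.

If communities $i$ and $l$ share a member, then $|\log\EX_{il}(t_j)|\le2\delta_j$. By connectivity,
\begin{equation}\label{eq:connect}
|\log\EX_{il}(t_j)|\le2(k-1)\delta_j\qquad\text{for all }i,l\ .
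\end{equation}
So $q_i(t_j)\to1$ for all $i$, and $\Eq_{t_j}(v)=u_{v,j}E_v(q)/M_{t_j}\to1/n$. The limit of the values follows from $p_i(t_j)=\sum_{v\in V^i}\alpha_{vi}\Eq_{t_j}(v)$.

By~\eqref{eq:demand}, every $c_i(t_j)$ is at least a constant times $t_j$. Hence coin values and equities change by $O(h_j/t_j)$ during $[t_j,t_{j+1})$, and the limits hold along all times. Justice follows from Observation~\ref{ob:basic}(ii).

\medskip\noindent\emph{Step 4. The rate.} Let the gaps be bounded, and let $j$ be large. Then $\rho_{v,j}\le2$, and~\eqref{eq:waste} gives $G_j=\Theta(t_j\delta_j^2)$. From $\sum_i\alpha_{vi}\xi_{vi}=0$ we get
\[
\rho_{v,j}-1\ \ge\ \log\rho_{v,j}=\max_i(-\xi_{vi})\ \ge\ a\max_i|\xi_{vi}|\ .
\]
Summing~\eqref{eq:gain2} over $v$, and using $h_j\ge1$, gives $G_{j+1}-G_j\le-a\delta_j+O(1/t_j)$. Put $Y_j=t_jG_j=\Theta(t_j^2\delta_j^2)$. Then
\[
Y_{j+1}-Y_j=h_jG_j+t_{j+1}(G_{j+1}-G_j)\le O(t_j\delta_j^2)-at_j\delta_j+O(1)\ .
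\]
As $\delta_j\to0$, there are constants $\kappa,K>0$ such that $Y_{j+1}\le Y_j-\kappa\sqrt{Y_j}+K$ for all large $j$. Such a sequence grows by at most $K$ in a step, and does not grow when it exceeds $(K/\kappa)^2$. So it is bounded, and $\delta_j=O(1/t_j)$.

By~\eqref{eq:connect} and the end of Step~3, $\EX_{il}(t)=1+O(1/t)$. Thus $\Delta_t=O(1)$, and Observation~\ref{ob:basic}(i) gives the bound on $J_t$. Finally, summing~\eqref{eq:gain2} over $j$ gives $u_{v,j}\ge t_j-O(\log t_j)$. Together with $G_j\ge0$ this gives $u_{v,j}=t_j+O(\log t_j)$, and the bound on $\Eq_t$ follows.
\end{proof}

For (b), we show that in the long run no agent loses wealth through trade, so that its equity matches its share of created value. The members of the most valuable currencies then need all of their wealth to hold those currencies. This is impossible if one of them also wants another currency.

\begin{proof}[Proof of case (b)]
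Let $p=\lim_tp(t)$. The delay is at most $\max\{h_j:t_j\le t\}=o(t)$, so Proposition~\ref{prop:limit} applies; let $r,\lambda,\omega$ be as given there.

Fix $v$. For $i\in A_v$ let $\beta_{vi}=p_i(z_v(p))_i/E_v(p)$. These numbers are positive and sum to $1$. Let $W_j$ be the utility of the diluted portfolio of $v$ after market $j$. This portfolio is $z=W_jz_v(p(t_j))$, and $W_j\le U_v(1,\dots,1)$. Put
\[
p'=p(t_{j+1}),\qquad \mu_i=1-\frac{c_i(t_j)}{c_i(t_{j+1})}=O\Big(\frac{h_j}{t_j}\Big)\ .
\]
If $v$ mints $m_i$ coins of currency $i$ between the two markets, it brings the fraction $z_i(1-\mu_i)+m_i/c_i(t_{j+1})$ of that currency to market $j+1$. Hence
\[
E_v(p')W_{j+1}=p'\cdot z-\sum_{i\in A_v}p'_iz_i\mu_i+\sum_{i\in A_v}\frac{p'_im_i}{c_i(t_{j+1})}\ .
\]
Here $p'\cdot z\ge E_v(p')W_j$, and $p'_iz_i/E_v(p')=(\beta_{vi}+o(1))W_j$. By Proposition~\ref{prop:limit}(i), the last sum is $(\omega_v+o(1))h_j/t_j$. Therefore
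\begin{equation}\label{eq:wealth}
W_{j+1}\ \ge\ W_j\Big(1-\sum_{i\in A_v}\beta_{vi}\mu_i\Big)+\Big(\frac{\omega_v}{E_v(p)}-o(1)\Big)\frac{h_j}{t_j}\ .
\end{equation}
Let $P_j=\prod_{i\in A_v}(c_i(t_j)/r_i)^{\beta_{vi}}$, so that $P_j/t_j\to1$. By the inequality of arithmetic and geometric means,
\[
P_j/P_{j+1}=\prod_{i\in A_v}(1-\mu_i)^{\beta_{vi}}\le1-\sum_{i\in A_v}\beta_{vi}\mu_i\ .
\]
Multiplying~\eqref{eq:wealth} by $P_{j+1}$ thus gives
\[
P_{j+1}W_{j+1}\ge P_jW_j+\Big(\frac{\omega_v}{E_v(p)}-o(1)\Big)h_j\ .
\]
Summing over $j$, and using $\Eq_{t_j}(v)=E_v(p(t_j))W_j$, we get $\liminf_j\Eq_{t_j}(v)\ge\omega_v$. Both the equities and the numbers $\omega_v$ sum to $1$. Hence $\Eq_{t_j}(v)\to\omega_v$ for every $v$.

Let $S$ be the set of maximizers of $\lambda_i$. By Proposition~\ref{prop:limit}(ii), the total equity of $V^S$ at market times tends to $p_S$. These agents hold all coins of the currencies in $S$, whose value also tends to $p_S$. So the value of their other holdings tends to $0$. If $S\ne[k]$, connectivity provides $v\in V^S$ and $i\in A_v\setminus S$. The value of what $v$ holds in currency $i$ tends to $\beta_{vi}\omega_v>0$, a contradiction.

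Thus all $\lambda_i$ are equal, and so $\lambda_i=\omega_v=1/n$ for all $i$ and $v$. This gives parity and justice. Equities change by $O(h_j/t_j)$ between markets, so $\Eq_t(v)\to1/n$.
\end{proof}

\subsection{Examples}

In both examples two communities share a single agent $v$, and have $n_1\ge1$ and $n_2\ge1$ further members. Agent $v$ initially holds both currencies, and a market is held at every step. The other agents can hold only one currency each, so in equilibrium nobody trades, and the prices are those at which $v$ is content with its holdings.

\begin{example}[One common member]
Let $v$ have Cobb--Douglas weights $(\alpha,1-\alpha)$. Then
\[
\EX_{12}(t)=\frac{\alpha}{1-\alpha}\cdot\frac{b^2_t(v)}{b^1_t(v)}\ ,\qquad \MRS_{12}(t)\to\frac{n_1+\alpha}{n_2+1-\alpha}\ .
\]
The limit lies in the interval $[\frac{n_1}{n_2+1},\frac{n_1+1}{n_2}]$ of~\eqref{eq:sst}, however narrow that interval is. Each coin that $v$ mints changes $\log\EX_{12}$ by $\Omega(1/t)$. So the rate $O(1/t)$ for exchange rates in Theorem~\ref{thm:closed} is tight.
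\end{example}

\begin{example}[Linear preferences]
Let $v$ have a linear utility with positive coefficients. This utility is homothetic, but its demand is not interior. Now $\MRS_{12}$ is always the ratio of the two coefficients. If this ratio violates~\eqref{eq:sst}, then justice fails, by Theorem~\ref{thm:main}(c). So the assumption of interior demand cannot be dropped from Theorem~\ref{thm:closed}(b).
\end{example}

\section{Outlook}

We have given two answers to the question of when myopic minting is just. With bounded rates of substitution and sublinear delays, it reaches parity, and hence justice, whenever any joint egalitarian rule could reach parity along the same sequence of values. In a closed network with frequent markets and Cobb--Douglas preferences, it does so as soon as the network is connected.

\subsection{Other Preferences and Regimes}

The main question left open is whether the convergence assumption in Theorem~\ref{thm:closed}(b) can be removed. Our proof of case (a) uses the fact that dilution does not change Cobb--Douglas preferences over coins, and this fails for other CES utilities. We have not optimized the factor $258/\theta^2$ in Theorem~\ref{thm:main}, nor determined how the constants in Theorem~\ref{thm:closed} depend on the intersections. The egocentric, strategic and defensive minting regimes proposed in~\cite{sst} also remain to be analyzed. Observation~\ref{ob:lower} applies to all of them.

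\end{document}
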